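# Convergent Privacy for Federated Learning: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) with differential privacy (DP) adds noise in every round, so it matters whether the privacy loss stays bounded as training continues. The main theorem of Sun, Zhang, Shen and Tao asserts that it does for `Noisy-FedAvg` on smooth non-convex objectives, under four learning-rate schedules. **That theorem cannot be proved in full, because two of its four parts are false.** We prove the two true parts, for stage-wise and continuously decaying rates, by a short self-contained argument. It uses no interpolation and no smoothness, gives smaller constants, and protects the whole sequence of global models. For constant and cyclic rates, the same argument and a one-dimensional example determine the worst privacy exactly. Its Gaussian-DP parameter grows as $\sqrt T$ in the number of rounds $T$. The example also refutes the companion theorem for `Noisy-FedProx`.

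## 1 Introduction

In `FedAvg` (McMahan et al., 2017), clients train locally and a server averages their models. The averages can still reveal individual records, so private variants clip the local gradients and add Gaussian noise to each upload. Standard accounting charges for every round, and with a constant learning rate the total is unbounded.

For strongly convex losses, hiding the intermediate models keeps the privacy loss bounded. Bok et al. (2024) obtained the exact bound in that setting by *shifted interpolation*. Sun et al. (2026), hereafter SZST, apply this technique to non-convex FL. Their main result, Theorem 3, makes four claims (a)–(d) about `Noisy-FedAvg`. Their Theorem 4 makes a fifth claim, which we call (P), about `Noisy-FedProx`. Table 1 lists the claims using the notation

$$
\kappa=\frac{2V}{\sqrt m\,\sigma},\qquad H_n=\sum_{j=1}^n\frac1j,\qquad Q_T=\sum_{j=1}^T\frac1{j^2},\qquad R_T(\rho)=\frac{\rho+1}{\rho-1}\cdot\frac{\rho^T-1}{\rho^T+1}.
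$$

**Table 1.** Gaussian-DP parameters divided by $\kappa$; smaller is more private. There are $m$ clients and $K$ local steps per round. The clipping norm is $V$, the noise variance is $\sigma^2$, and the smoothness constant is $L$. The constants $c,z$ are those of SZST.

| Claim | Rate $\eta_{k,t}$ | Bound in SZST | This paper | Verdict |
|---|---|---|---|---|
| (a) | $\mu$ | $\mu K\sqrt{R_T((1+\mu L)^K)}$ | exactly $\mu K\sqrt T$ | false |
| (b) | $\frac{\mu}{k+1}$ | $c\ln(K+1)\sqrt{R_T((1+K)^{c\mu L})}$ | exactly $\mu H_K\sqrt T$ | false |
| (c) | $\frac{\mu}{t+1}$ | $\mu K\sqrt{2-1/T}$ | at most $\mu K\sqrt{Q_T}$ | true |
| (d) | $\frac{\mu}{tK+k+1}$ | $z\sqrt{2-1/T}$ | at most $\mu H_K\sqrt{Q_T}$ | true (Remark 1) |
| (P), $\alpha>L$ | below $\frac1{\alpha-L}$ | $\frac1\alpha\sqrt{R_T(\frac{\alpha}{\alpha-L})}$ | exactly $\frac1\alpha\sqrt T$ at rate $\frac1\alpha$ | false |

Our proof starts from one observation. Clipping limits how far a client can move in a round, whatever its objective, so each round is a Gaussian mechanism with a known sensitivity. Under (c) and (d), these sensitivities are square-summable, which proves both claims. Under (a) and (b), they are constant, and an objective with a constant clipped gradient attains the resulting bound.

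## 2 Related Work

**FL-DP.** Zheng et al. (2021) brought Gaussian-DP accounting to FL. The closest work to ours is SZST, whose argument is the only earlier one we know for the claims in Table 1. Other convergent guarantees for non-convex losses use additional structure, such as a bounded domain (Asoodeh and Diaz, 2023; Chien and Li, 2024; and, for FL, Liang et al., 2025). Our counterexample does not affect those results.

**Gaussian composition.** Lemma 1 below is the Gaussian case of the composition theorem of Dong et al. (2022). We prove it in full, using the simulation idea and covariance completion of Smith and Thakurta (2022). Neither the lemma nor its method is new. Our contribution is to show that it suffices for the valid parts of the SZST theorem and is exact for the others.

**Last-iterate privacy.** Linear losses are known to make composition tight for full-batch noisy gradient descent with a constant step; see Steinke et al. (2025). Bok et al. (2024) also note that privacy diverges for unconstrained convex problems, and Annamalai (2024) gives a non-convex tightness construction for DP-SGD. Our example adapts the linear one by hiding a non-convex term behind the clipping. Our supplementary Theorem 3 borrows the idea of spreading a shift over later noise from Feldman et al. (2018).

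## 3 Preliminaries

### 3.1 The FL-DP framework

Fix $w_0\in\mathbb R^d$, constants $V,\sigma>0$, and deterministic rates $\eta_{k,t}>0$. In round $t=0,\dots,T-1$, client $i$ starts from $w_{i,0,t}=w_t$ and computes

$$
w_{i,k+1,t}=w_{i,k,t}-\eta_{k,t}\big[g_{i,k,t}+\alpha(w_{i,k,t}-w_t)\big],\qquad k=0,\dots,K-1. \tag{1}
$$

Here $g_{i,k,t}$ is the gradient at $w_{i,k,t}$ on a local sample or batch, clipped by $g\mapsto g/\max\{1,\|g\|/V\}$. The method is `Noisy-FedAvg` if $\alpha=0$ and `Noisy-FedProx` if $\alpha>0$.

Each client adds independent $\mathcal N(0,\sigma^2I)$ noise to its result, and the server averages the uploads:

$$
w_{t+1}=\phi_t(w_t)+\bar n_t,\qquad \phi_t(w_t)=\frac1m\sum_{i=1}^m w_{i,K,t},\qquad \bar n_t\sim\mathcal N\Big(0,\frac{\sigma^2}{m}I\Big). \tag{2}
$$

The batch indices may be fixed, or drawn independently of the data values and the noise. All maps are assumed measurable.

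### 3.2 Trade-off functions and Gaussian DP

Two datasets are *adjacent* if one is obtained from the other by replacing one sample of one client. Primes denote the run on the second dataset.

**Definition 1 (Trade-off function).** For $\gamma\in[0,1]$, let

$$
\mathcal T(X;X')(\gamma)=\inf\{1-\mathbb E\chi(X'):\ 0\le\chi\le1,\ \mathbb E\chi(X)\le\gamma\}.
$$

Write $T_G(r)=\mathcal T(\mathcal N(0,1);\mathcal N(r,1))$.

By the Neyman–Pearson lemma, $\mathcal N(u,\tau^2I)$ and $\mathcal N(u',\tau^2I)$ have trade-off function $T_G(\|u-u'\|/\tau)$, and

$$
T_G(r)(\gamma)=\Phi\big(\Phi^{-1}(1-\gamma)-r\big),
$$

where $\Phi$ is the standard normal distribution function. This is strictly decreasing in $r$ for $0<\gamma<1$. Applying the same randomized map to $X$ and $X'$ cannot decrease $\mathcal T$, since a test on the output is also a test on the input.

**Definition 2 (Worst privacy).** Fix the hyperparameters and $L>0$. Let $r_T^\star$ be the least $r$ such that $\mathcal T(w_T;w_T')\ge T_G(r)$ for all adjacent datasets with $L$-smooth non-convex local objectives.

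Each claim of SZST bounds $r_T^\star/\kappa$ by the corresponding entry of Table 1.

## 4 Convergent Privacy

The upper bound needs two lemmas. All proofs are in Appendix B.

### 4.1 Gaussian Simulation

**Lemma 1.** Let two processes start at the same fixed point and evolve by

$$
X_{t+1}=F_t(X_0,\dots,X_t)+\tau Z_t,\qquad X'_{t+1}=F'_t(X'_0,\dots,X'_t)+\tau Z'_t,
$$

for $0\le t<T$, each with independent standard Gaussian noise vectors. Suppose that $\|F_t-F'_t\|\le\tau a_t$ everywhere, where $\tau,a_t>0$. Put $r=(\sum_t a_t^2)^{1/2}$.

Then a single randomized map sends $\mathcal N(0,1)$ to the law of $X=(X_0,\dots,X_T)$ and $\mathcal N(r,1)$ to the law of $X'$. In particular, $\mathcal T(X;X')\ge T_G(r)$.

The lemma compares the two updates at the *same* history. We therefore never need to know how far apart two runs drift.

### 4.2 Global Sensitivity

Define

$$
s_t=\sum_{k=0}^{K-1}\eta_{k,t}\prod_{j=k+1}^{K-1}|1-\alpha\eta_{j,t}|,\qquad S=\sum_{t=0}^{T-1}s_t.
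$$

For `Noisy-FedAvg`, this is just $s_t=\sum_k\eta_{k,t}$.

**Lemma 2.** For any fixed batch indices, any adjacent datasets and every $w$,

$$
\|\phi_t(w)-w\|\le Vs_t,\qquad \|\phi_t(w)-\phi'_t(w)\|\le\frac{2Vs_t}{m}.
$$

### 4.3 The Minimization Problem and Its True Value

This subsection locates the error in SZST. Our proofs do not depend on it.

For (a), (b) and (P), their analysis has a constant expansion factor $\rho>1$ and a constant data sensitivity $\Delta>0$. It minimizes $\sum_t p_t^2$ subject to

$$
p_t=\lambda_{t+1}(\rho D_t+\Delta),\qquad D_{t+1}=\rho D_t+\Delta-p_t,\qquad D_0=0,
$$

where $\lambda_t\in[0,1]$ and $\lambda_T=1$. The last subsection of their appendix applies Cauchy–Schwarz to obtain

$$
\sum_t p_t^2\ \ge\ \Delta^2\,\frac{\big(\sum_{j=0}^{T-1}\rho^j\big)^2}{\sum_{j=0}^{T-1}\rho^{2j}}=\Delta^2R_T(\rho), \tag{3}
$$

and then uses the right-hand side as the minimum. However, for $T\ge2$, equality requires

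$$
\lambda_1=\frac{\sum_{j=0}^{T-1}\rho^{T-1+j}}{\sum_{j=0}^{T-1}\rho^{2j}}>1,
$$

which is infeasible.

The true minimum is $T\Delta^2$. Feasibility gives $D_t\ge0$ and $D_T=0$, so

$$
\sum_t p_t=T\Delta+(\rho-1)\sum_{t<T}D_t\ge T\Delta.
$$

Hence $\sum_t p_t^2\ge T\Delta^2$, with equality when every $\lambda_t=1$. That choice is ordinary composition.

### 4.4 Convergent and Divergent Privacy

**Theorem 1 (Upper bound).** For arbitrary differentiable losses and adjacent datasets,

$$
\mathcal T(w_T;w_T')\ \ge\ \mathcal T\big((w_t)_{t\le T};(w'_t)_{t\le T}\big)\ \ge\ T_G\Bigg(\kappa\sqrt{\sum_{t=0}^{T-1}s_t^2}\Bigg). \tag{4}
$$

In particular, `Noisy-FedAvg` satisfies the following.

(c) If $\eta_{k,t}=\mu/(t+1)$, then

$$
\mathcal T(w_T;w_T')\ge T_G\big(\kappa\mu K\sqrt{Q_T}\big)\ge T_G\Big(\frac{2\mu VK}{\sqrt m\,\sigma}\sqrt{2-\tfrac1T}\Big).
$$

(d) If $\eta_{k,t}=\mu/(tK+k+1)$, then for every $z\ge\mu H_K$,

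$$
\mathcal T(w_T;w_T')\ge T_G\big(\kappa\mu H_K\sqrt{Q_T}\big)\ge T_G\Big(\frac{2zV}{\sqrt m\,\sigma}\sqrt{2-\tfrac1T}\Big).
$$

In both parts, the last inequality is strict on $(0,1)$ when $T\ge2$. In (d), it is also strict there when $T=1$ and $z>\mu H_K$.

**Theorem 2 (Lower bound).** Suppose that $\alpha\eta_{k,t}\le1$ for all $k,t$, which is automatic for `Noisy-FedAvg`. For every $L>0$ and $m,d\ge1$, there are adjacent datasets with $L$-smooth non-convex local objectives such that

$$
\mathcal T(w_T;w_T')=T_G\big(\kappa S/\sqrt T\big). \tag{5}
$$

If $s_t=s$ for all $t$, it follows that $r_T^\star=\kappa s\sqrt T$. Consequently:

- Claim (a) fails for every $T\ge2$.
- Claim (b) fails for all sufficiently large $T$, whatever the constant $c>0$.
- Claim (P) fails for every $T\ge2$ at the admissible rate $\eta_{k,t}=1/\alpha$.

**Remark 1 (The constant $z$).** SZST do not give a value for $z$. Their Table 2 uses it to bound $\sum_k\eta_{k,t}$ by $z\ln\frac{t+2}{t+1}$. At $t=0$, this requires $z\ge\mu H_K/\ln2$, so Theorem 1(d) covers every such $z$. Their appendix introduces $z$ without the factor $\mu$; under that convention, read $\mu z$ for $z$.

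By (5) at $T=1$, no $z<\mu H_K$ works for all $T$, so our range is the largest possible. Moreover, $S=\mu H_{KT}$ for this schedule. For fixed $\mu$ and $T$, the worst privacy is therefore unbounded in $K$, contrary to Table 1 of SZST.

**Remark 2 (Strictness).** SZST write (c) and (d) with a strict sign. Theorem 1 gives strictness wherever it is possible. At $\gamma\in\{0,1\}$, the two sides always agree. At $T=1$, the example in (5) gives equality in (c), and in (d) when $z=\mu H_K$.

**Remark 3 (The proximal term).** If $0<\alpha\eta_{k,t}\le1$, the sum defining $s_t$ telescopes to

$$
s_t=\frac{1-\prod_k(1-\alpha\eta_{k,t})}{\alpha}\le\frac1\alpha.
$$

Thus $r_T^\star\le\kappa\sqrt T/\alpha$. The proximal term does give a bound independent of $K$, as SZST assert, but it does not give one independent of $T$.

When only the final model is released, the same two lemmas give more than (c) and (d) claim.

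**Theorem 3 (Final model).** If $s_0\ge\dots\ge s_{T-1}$, then for arbitrary differentiable losses and adjacent datasets,

$$
\mathcal T(w_T;w_T')\ge T_G\big(m\kappa S/\sqrt T\big).
$$

Together with (5), this determines $r_T^\star$ for `Noisy-FedAvg` within a factor of $m$, and exactly when $m=1$. Under (c) and (d), we have $S=\mu KH_T$ and $S=\mu H_{KT}$, respectively. With the other parameters fixed, both give $r_T^\star=\Theta(\log T/\sqrt T)$.

**Theoretical comparisons.** The argument of SZST uses an interpolated process, separate data and model sensitivities, estimates of expansion factors for each schedule, and an optimization over interpolation weights. It also cites the composition theorem. The proof of Theorem 1 keeps only the data sensitivity and Gaussian composition, and proves both.

## 5 Numerical Validation

The failure of (a) can be checked by hand. Take $m=4$, $K=2$, $\mu=1/2$ and $V=L=\sigma=1$. Then $\kappa=s_t=1$ and $(1+\mu L)^K=9/4$.

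**Table 2.** Gaussian-DP parameters, computed from the closed forms.

| | $T=1$ | $T=2$ | $T=100$ |
|---|---|---|---|
| Upper bound asserted in (a) | 1 | 1.320 | 1.612 |
| Value attained in Theorem 2 | 1 | 1.414 | 10 |

At $T=100$, claim (a) would force the two error probabilities of every test to sum to more than $0.41$. In our example, thresholding the first coordinate of the final model makes each of them $\Phi(-5)<3\times10^{-7}$.

## 6 Conclusion

Parts (c) and (d) of the SZST theorem follow from clipping, Gaussian composition and the convergence of $\sum j^{-2}$. Parts (a) and (b), and the `Noisy-FedProx` theorem, are false. Under constant or cyclic rates, the worst privacy of `Noisy-FedAvg` equals the composition bound, so a guarantee uniform in $T$ requires further assumptions.

## Appendix A: A Discussion of the Counterexample

The example in Appendix B.4 has a loss that is unbounded below and uses one sample per client. Neither feature is essential.

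**Objectives with minimizers.** In the notation of B.4, replace the loss by

$$
\ell_B(w,\varepsilon)=-(V+L)\varepsilon x+\frac L2\cos x+\frac L4\max\{|x|-B,0\}^2,\qquad B>0.
$$

This loss is $L$-smooth and non-convex, and every average of such losses attains its minimum. For $|x|\le B$, its clipped gradient is still $-\varepsilon Ve_1$.

With shared noise, the new run agrees with the original unless one of the original's finitely many local iterates has $|x|>B$. For fixed $T$, this event has probability tending to zero as $B\to\infty$. Since $T_G(r)$ is continuous, a test that strictly violates a claimed bound still does so for large $B$.

**Many samples per client.** Consider schedule (a) or (b), so that $s_t=s$. Give every client $N$ samples equal to $+1$, and change one sample to $-1$ in the adjacent dataset. Let each local step draw one sample uniformly and independently.

Each draw of the changed sample shifts the global model by $-2V\eta_{k,t}e_1/m$. The first coordinates of $w_T$ and $w_T'$ therefore have means differing by $2VsT/(mN)$, and variances $O(T)$. By Chebyshev's inequality, the midpoint test has both error probabilities $O(1/T)$. No finite Gaussian-DP parameter is then valid for all $T$.

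## Appendix B: Proofs of the Main Theorems

**Proof outline.** Sections B.1–B.3 form the complete proof of (c) and (d). Section B.4 refutes the other claims, and B.5 proves the supplementary bound.

### B.1 Proof of Lemma 1

For a vector $v$ with $\|v\|\le1$ and a scalar $y$, let

$$
\Lambda_v(y)=yv+(I-vv^\top)^{1/2}G,
$$

where $G$ is a fresh standard Gaussian vector. If $y\sim\mathcal N(b,1)$, then $\Lambda_v(y)\sim\mathcal N(bv,I)$, because its covariance is $vv^\top+(I-vv^\top)$.

Let the input be $y\sim\mathcal N(\theta r,1)$, with $\theta\in\{0,1\}$, and write $a=(a_0,\dots,a_{T-1})$. First compute $(y_0,\dots,y_{T-1})=\Lambda_{a/r}(y)$. For either value of $\theta$, these coordinates are independent and $y_t\sim\mathcal N(\theta a_t,1)$. Then set $x_0=X_0$ and

$$
x_{t+1}=F_t+\tau\Lambda_{v_t}(y_t),\qquad v_t=\frac{F'_t-F_t}{\tau a_t},
$$

where both $F_t$ and $F'_t$ are evaluated at $(x_0,\dots,x_t)$. By hypothesis, $\|v_t\|\le1$.

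This procedure does not use $\theta$. Since $y_t$ is independent of $(x_0,\dots,x_t)$, the conditional law of $x_{t+1}$ given that history is

$$
\mathcal N\big(F_t+\theta(F'_t-F_t),\ \tau^2I\big).
$$

The output therefore has the law of $X$ when $\theta=0$ and the law of $X'$ when $\theta=1$. ∎

### B.2 Proof of Lemma 2

Start round $t$ at $w$. By (1),

$$
w_{i,k+1,t}-w=(1-\alpha\eta_{k,t})(w_{i,k,t}-w)-\eta_{k,t}g_{i,k,t}.
$$

Unrolling gives

$$
w_{i,K,t}-w=-\sum_{k=0}^{K-1}\eta_{k,t}\Big(\prod_{j=k+1}^{K-1}(1-\alpha\eta_{j,t})\Big)g_{i,k,t}. \tag{6}
$$

Since $\|g_{i,k,t}\|\le V$, every client ends within $Vs_t$ of $w$, and so does their average. On adjacent datasets, only one client's endpoint can change, and it changes by at most $2Vs_t$. Averaging divides this by $m$. ∎

### B.3 Proof of Theorem 1

For fixed batch indices, Lemma 2 allows us to apply Lemma 1 to (2) with $\tau=\sigma/\sqrt m$ and $a_t=\kappa s_t$. For random indices, the simulating map first draws them, since their law is the same for both datasets. This proves the second inequality in (4). The first follows by discarding the intermediate models.

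Under (c), $s_t=\mu K/(t+1)$. Under (d), we have $tK+k+1\ge(t+1)(k+1)$ because $K\ge k+1$, and hence $s_t\le\mu H_K/(t+1)$. Finally,

$$
Q_T\le1+\sum_{j=2}^T\frac1{j(j-1)}=2-\frac1T,
$$

with strict inequality for $T\ge2$. Substituting into (4) proves both parts, including the statements about strictness. ∎

### B.4 Proof of Theorem 2

Let $e_1$ be the first coordinate vector and $x=\langle w,e_1\rangle$. For a sample $\varepsilon\in\{-1,+1\}$, define

$$
\ell(w,\varepsilon)=-(V+L)\varepsilon x+L\cos x.
$$

Its Hessian is $-L\cos x\;e_1e_1^\top$, so it is $L$-smooth and non-convex. Its gradient is $-\varepsilon(V+L+\varepsilon L\sin x)e_1$. The factor in parentheses is at least $V$, so the clipped gradient equals $-\varepsilon Ve_1$ at every $w$.

Give each client the single sample $+1$. For the adjacent dataset, change the first client's sample to $-1$. Since $\alpha\eta_{k,t}\le1$, equation (6) shows that a client holding $\varepsilon$ moves by exactly $\varepsilon Vs_te_1$ in round $t$. Thus

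$$
w_T\sim\mathcal N\Big(w_0+VSe_1,\ \frac{T\sigma^2}{m}I\Big),\qquad
w'_T\sim\mathcal N\Big(w_0+\Big(1-\frac2m\Big)VSe_1,\ \frac{T\sigma^2}{m}I\Big).
$$

The distance between the means, divided by the standard deviation, is

$$
\frac{2VS/m}{\sigma\sqrt{T/m}}=\frac{\kappa S}{\sqrt T}.
$$

This proves (5). If $s_t=s$ for all $t$, the parameters in (4) and (5) coincide, so $r_T^\star=\kappa s\sqrt T$.

We have $s=\mu K$ in (a), $s=\mu H_K$ in (b), and $s=1/\alpha$ in (P) at rate $1/\alpha$. For $\rho>1$ and $T\ge2$, Cauchy–Schwarz applied to the ratio in (3) gives $R_T(\rho)<T$. This refutes (a) and (P). Also $R_T(\rho)<(\rho+1)/(\rho-1)$ for every $T$. The bound in (b) therefore stays bounded while $r_T^\star\to\infty$, which refutes (b). ∎

### B.5 Proof of Theorem 3

As in B.3, it suffices to construct the simulation for fixed batch indices. Put $b_t=\phi_t(w_t)-w_t$. This is a function of $\bar n_0,\dots,\bar n_{t-1}$, and Lemma 2 gives $\|b_t\|\le Vs_t$ for all values of those noises.

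We redistribute these displacements evenly over the rounds. Let $S_j=\sum_{t<j}s_t$, set $u(\xi)=b_j/s_j$ for $\xi\in[S_j,S_{j+1})$, and define

$$
h_t=\int_{tS/T}^{(t+1)S/T}u(\xi)\,d\xi.
$$

Then $\|h_t\|\le VS/T$ and $\sum_t h_t=\sum_t b_t$. Since $(s_t)$ is non-increasing, $(t+1)S/T\le S_{t+1}$. Hence $h_t$ involves only $b_0,\dots,b_t$, and is a function of $\bar n_0,\dots,\bar n_{t-1}$.

Define $X_0=w_0$ and $X_{t+1}=X_t+h_t+\bar n_t$, so that $X_T=w_T$. From any history $(X_0,\dots,X_t)$, the earlier noises are recovered successively by $\bar n_j=X_{j+1}-X_j-h_j$. Thus $h_t$ is a function of that history, bounded in norm by $VS/T$ everywhere.

Construct $X'$ and $h'_t$ in the same way for the adjacent dataset. At any common history, the two conditional means differ by at most $2VS/T$. Lemma 1 applies with $\tau=\sigma/\sqrt m$ and $a_t=m\kappa S/T$, giving $r=m\kappa S/\sqrt T$. Keeping only the final state completes the proof. ∎
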